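# Black-Box Generator-Mediated Bandits: A Universal Reduction and the Price of Simulator Access

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generator-mediated bandit, an agent chooses one of $K$ prompts, a generative model produces a random message, and a user reacts to that message. Existing guarantees that exploit offline simulation require an accurate model of the message distribution, which is out of reach for free text. We show that the ability to sample is enough. We introduce `Splice`, a reduction that converts any algorithm for known generators into one that only draws samples. With $2m$ draws per context and prompt, its $T$-round interaction is within Hellinger distance $10T\sqrt{\log K/m}$ of the original algorithm's interaction on an empirical generator. This holds for every generator and every user, including adaptive ones. As a consequence, for a reward class of log-size $d$, a single agent matches the known-generator minimax regret of every generator up to an additive $\mathcal O\big(T\sqrt{T(T\log K+d)/m}\big)$. This rate is optimal up to logarithmic factors when $d\gtrsim T\log T$. For infinite classes, finitely many draws suffice exactly when the fat-shattering dimension is finite at every scale.

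## 1 Introduction

Adaptive interventions increasingly leave the wording of a message to a generative model. In a mobile health study, for instance, a bandit agent picks a prompt, a large language model (LLM) writes a text, and the user's reaction is the reward. Brooks et al. [2025] formalized this as the *generator-mediated bandit*. Its two sources of data have very different costs: rounds with a user are scarce, whereas the generator can be sampled offline without sending anything.

The partially online method of Brooks et al. fits a model of the generator to offline samples and then acts as if the model were exact. Their Theorem 1 justifies this for any bandit algorithm, at an extra regret of $\mathcal O(T\sqrt{\varepsilon T})$, provided the model has KL error at most $\varepsilon$. No feasible number of samples gives such a model of free text, so their theory assumes a correct low-dimensional embedding. Their experiments show that a wrong embedding can be worse than ignoring the text.

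This leaves a basic question. *Is sampling from a generator as good as knowing it, and how many samples does that take?* The answer should not depend on the size of the response space. It should also hold generator by generator, since the point of knowing a generator is to exploit its particular structure.

The obvious attempt is to hand the empirical distribution of the samples to an algorithm designed for known generators. This can fail in the first round. The real response will almost certainly be a text that the empirical distribution deems impossible, and the algorithm's guarantees then say nothing.

Our approach inserts each real response into the sample as it arrives. It then finds a random half of the remaining sample on which the algorithm would have made the same past choices. Those choices carry at most $T\log K$ nats, so they say little about any single entry of a large sample, and the insertion is almost undetectable.

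Our contributions are: $(a)$ `Splice`, a reduction from known generators to simulator access that makes no assumption on the algorithm, the generator, or the user, $(b)$ regret bounds that match the known-generator optimum for every generator, with no embedding supplied, $(c)$ lower bounds showing that the number of draws is optimal up to logarithmic factors for large reward classes, and $(d)$ a characterization of the reward classes for which finitely many draws can replace knowledge of the generator. The results concern the number of draws; the algorithm is not computationally efficient.

## 2 Related Work

Bandit algorithms that exploit an observed mediator usually take its distribution as given, as in Lu et al. [2020] and Eldowa et al. [2024]. Bilodeau et al. [2022] and Liu et al. [2024] allow approximate distributions, and the latter show that some knowledge of them is necessary. Such approximations, like the one in Brooks et al. [2025], generally require a number of draws that grows with the response space. For Markov decision processes with exogenous inputs, the bounds of Wan et al. [2024] depend on an effective dimension of the input. Sparse sampling (Kearns et al. [2002]) avoids such dependence, but optimizes a single known objective using exponentially many draws in the horizon.

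In supervised learning, Darnstädt et al. [2013] and Dughmi and Pour [2026] study the value of knowing the input distribution. Voitovych et al. [2026] study online prediction with a simulator. Our setting adds bandit feedback and inputs that depend on the agent's actions.

Several ingredients come from earlier work. Adding the test point to the sample goes back to Haussler et al. [1994]. Simulated stand-ins for future inputs appear in random playout (Rakhlin and Sridharan [2016]). Lemma 2 uses the paired sample of Steinke and Zakynthinou [2020], in the single-index form of Haghifam et al. [2020]. Blanc [2023] and Soloff et al. [2024] show that subsampling stabilizes arbitrary procedures. The new step here is to use such stability to reproduce an entire interaction while the sample is being rewritten.

## 3 Problem Formulation and Notation

There are $C<\infty$ contexts, $K\ge2$ prompts, and a countable response space $\mathcal G$, such as all finite strings. A *generator* $P$ assigns a distribution $P_{x,a}$ on $\mathcal G$ to each context and prompt. In round $t=1,\dots,T$, where $T\geq 2$: $(i)$ the user presents $X_t$, $(ii)$ the agent picks $A_t$, $(iii)$ a fresh response $G_t\sim P_{X_t,A_t}$ is observed and delivered, and $(iv)$ the user returns $Y_t\in[0,1]$. The agent cannot deliver a stored response.

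Write $\mathcal D_t=(X_s,A_s,G_s,Y_s)_{s<t}$, and call $\mathcal D_{T+1}$ the *transcript*. A *user* is any rule that computes contexts and rewards from the interaction so far and an independent random seed.

**Access to the generator.** A policy $\mu$ specifies probabilities $\mu(a\mid\mathcal D_t,X_t)$. A *white-box algorithm* is any map $Q\mapsto\mu_Q$ from generators to policies. A *panel* is an array containing one independent draw from each $P_{x,a}$, and we denote its law by $\mathbf P$. A *black-box agent with budget $n$* receives $n$ independent panels and no other advance information about $P$. The *empirical generator* of a list of panels answers $(x,a)$ with the corresponding entry of a uniformly chosen panel. Throughout, $\widehat P$ is the empirical generator of $m$ independent panels.

**Regret.** For regret statements, contexts are i.i.d. from a known law, and $Y_t$ is Bernoulli with mean $f(X_t,G_t)$ for an unknown $f$ in a known class $\mathcal F$. (Other rewards in $[0,1]$ can be randomly rounded.) Define

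$$v(P,f)=\mathbb E_X\max_a\mathbb E_{G\sim P_{X,a}}f(X,G),\qquad R(\mu;P,f)=T\,v(P,f)-\mathbb E\sum_{t=1}^TY_t .$$

For a black-box agent, the expectation includes its panels. Our benchmark is the best guarantee available to an agent that knows $P$ exactly:

$$R^*(P,\mathcal F)=\inf_\mu\sup_{f\in\mathcal F}R(\mu;P,f).$$

We write $\mathsf H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ and use the standard facts $\mathrm{TV}\le\mathsf H$, $\mathsf H^2\le2\,\mathrm{TV}$, and $\mathsf H^2\le\mathrm{KL}$. Logarithms are natural. The symbols $c,c_1,c_2$ and the constants in $\mathcal O(\cdot)$ are absolute.

## 4 Methodology: Splicing Real Responses into a Simulated Sample

Imagine that the agent's sample already contained $T$ panels from which the future responses would be read. A white-box algorithm given the empirical generator would then face almost exactly the environment it was told to expect.

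The agent does not have these panels, so it uses placeholders and overwrites them one at a time. A single overwrite may change the white-box policy completely. To absorb this, Algorithm 1 stores the rest of its sample in pairs and never commits to which member of each pair is in use.

---

**Algorithm 1** `Splice`

**Inputs:** a white-box algorithm $Q\mapsto\mu_Q$ and $2m$ panels, with $m\ge2T$.

**Split** the panels into placeholders $U_1,\dots,U_T$, spares $S_1,\dots,S_T$, and $M=m-T$ pairs $(V_{i,0},V_{i,1})$.

**For** $t=1,\dots,T$:

1. **Observe** $X_t$. For each $\xi\in\{0,1\}^M$, let $Q_\xi$ be the empirical generator of the current panels $U_1,\dots,U_T,V_{1,\xi_1},\dots,V_{M,\xi_M}$.
2. **Sample** $\xi$ with probability proportional to $\prod_{s<t}\mu_{Q_\xi}(A_s\mid\mathcal D_s,X_s)$, or uniformly if all these weights vanish.
3. **Select** $A_t\sim\mu_{Q_\xi}(\cdot\mid\mathcal D_t,X_t)$, and observe $G_t$ and $Y_t$.
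4. **Set** $U_t$ to the spare $S_t$ with its $(X_t,A_t)$ entry replaced by $G_t$.

---

Step 2 is a form of posterior sampling. The unknown parameter is the half-sample $\xi$, and the evidence is the agent's own past prompts.

## 5 Theoretical Guarantees

We first state the reduction, then derive regret bounds, and then give lower bounds. Proofs are in Appendix A.

### 5.1 A Universal Reduction

The *empirical run* of a white-box algorithm is the following experiment: draw $\widehat P$, and let $\mu_{\widehat P}$ interact with the user while the responses are drawn from $\widehat P$. In this experiment the algorithm knows its generator exactly.

**Theorem 1.** *For every white-box algorithm, generator $P$, and user, the law of the transcript of `Splice` under $P$ and the law of the transcript of the empirical run are within Hellinger distance*

$$10\,T\sqrt{\frac{\log K}{m}}.$$

The bound does not involve the response space, the number of contexts, or any reward class. Because it concerns the whole transcript, it transfers tail bounds and safety constraints as well as expected regret, and it covers users who habituate or act adversarially.

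No agent can improve the order $T/\sqrt m$. Take one context, a very diffuse generator, a fixed prompt, and $m\geq T^2$. The empirical run repeats a response with probability of order $T^2/m$, and a real run essentially never does.

**Corollary 1.** *For every white-box algorithm, generator $P$, and reward function $f$,*

$$R(\texttt{Splice};P,f)\le\mathbb E\,R(\mu_{\widehat P};\widehat P,f)+10\,T^2\sqrt{\frac{\log K}{m}}.$$

This has the form of Theorem 1 of Brooks et al. [2025], with their model error $\varepsilon$ replaced by $T\log K/m$ and their accuracy assumption removed. Any Bayesian or frequentist regret bound that holds for all known generators therefore holds with simulator access, up to the last term, however large the reward class is.

### 5.2 Regret Analysis for a Fixed Generator

To compete with $R^*(P,\mathcal F)$ for the particular generator at hand, $\widehat P$ must be about as easy as $P$. This is where the reward class enters. Let $d(\beta,m)$ be the logarithm of the largest sup-norm $\beta$-covering number of $\mathcal F$ on a set of at most $CKm$ context–response pairs. For finite classes, $d(0,m)\le\log|\mathcal F|$.

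For infinite classes, recall that $\mathrm{fat}_\alpha(\mathcal F)$ is the largest number of points $z_i$ with levels $r_i$ such that, for every choice of signs $e_i$, some $f\in\mathcal F$ has $e_i(f(z_i)-r_i)\ge\alpha$ for all $i$. By Alon et al. [1997], for $0<\beta\le1$,

$$d(\beta,m)=\mathcal O\big(1+\mathrm{fat}_{\beta/4}(\mathcal F)\log^2(2CKm/\beta)\big).\tag{1}$$

**Theorem 2.** *Apply `Splice` to the algorithm that plays a minimax policy for its input generator. Then, for every $P$ and every $\beta\ge0$,*

$$\sup_{f\in\mathcal F}R(\texttt{Splice};P,f)\le R^*(P,\mathcal F)+\mathcal O\left(T\sqrt{\frac{T\big(T\log K+d(\beta,m)\big)}{m}}+\beta T^2\right).$$

The coefficient of $R^*$ is exactly one. Fewer draws are needed if logarithmic factors are acceptable.

**Theorem 3.** *If $m\ge c_1T\big(T\log K+d(c_2/T,m)\big)$, there is a black-box agent with budget $\mathcal O(m\log T)$ whose regret, for every $P$ and every $f\in\mathcal F$, is*

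$$\mathcal O\Big(\log T\cdot\big(R^*(P,\mathcal F)+\sqrt{T\log T}\big)\Big).$$

These results bear on the embedding problem. Let $\mathcal F$ contain all candidate reward models composed with all candidate embeddings. For one context and any $\mathcal F$, Theorem 1 of Eldowa et al. [2024] gives

$$R^*(P,\mathcal F)\le2\max\Big\{\sqrt{e\,\kappa(P)\,T\log K},\ \log K\Big\},\tag{2}$$

where $\kappa(P)\le\sum_g\max_aP_a(g)-1$ is the $\chi^2$-capacity of the generator. Their algorithm needs the exact probability of each response under each prompt. Theorem 3 attains (2) from samples alone, up to logarithmic factors and an additive $\sqrt T$. The complexity of the unknown embedding then affects only the simulator budget.

### 5.3 Lower Bounds

**Theorem 4.** *Let $T$ exceed an absolute constant, and let $n\ge1$ and $d\ge4T\lceil\log_2 2T\rceil$ be integers. For each statement below there is a problem with one context, $K\le5T$, and $\log|\mathcal F|\le d$ in which the statement holds for every black-box agent with budget $n$.*

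*(a) For some $P$ and $f\in\mathcal F$, its regret is at least*

$$R^*(P,\mathcal F)+c\,T\min\left\{1,\sqrt{\frac{dT}{n\log^3T}}\right\}-1.$$

*(b) For some $P$ and $f\in\mathcal F$, its regret is at least $T/4-1$, although $R^*(P,\mathcal F)=\mathcal O\big((1+n/d)\log^3T\big)$.*

This is the regime in which the reward class has more degrees of freedom than there are rounds. Here $T\log K=\mathcal O(d)$, so part (a) matches Theorem 2 up to a factor $\log^{3/2}T$ and an additive constant. Part (b) and Theorem 3 show that $\widetilde\Theta(dT)$ draws per prompt are necessary and sufficient to guarantee regret $\widetilde{\mathcal O}(R^*+\sqrt T)$.

The next bound applies to every class.

**Theorem 5.** *Let $C=1$ and $K=4T$. Suppose $\mathrm{fat}_\alpha(\mathcal F)\ge2D$ for an integer $D\ge\max\{16Tn,\ 8\alpha^{-2}\log(16T)\}$. Then every black-box agent with budget $n$ has regret at least $\alpha T/8$ for some $f\in\mathcal F$ and some $P$ with $R^*(P,\mathcal F)\le4\sqrt{T\log 4T}$.*

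**Corollary 2.** *Let $C=1$. The following are equivalent.*

1. *For all $T$, $K$, and $\gamma>0$, some black-box agent with a finite budget has regret at most $R^*(P,\mathcal F)+\gamma$ for every $P$ and every $f\in\mathcal F$.*
2. *$\mathrm{fat}_\alpha(\mathcal F)<\infty$ for every $\alpha>0$.*

## 6 Discussion and Future Work

An agent does not need to learn a generator in order to act as well as one that knows it. The simulator budget is governed by the horizon, the number of prompts, and the reward class.

Two limitations remain. First, our bounds are not shown to be tight when $d\ll T$, where we do not know whether the term $T\log K$ in Theorems 2 and 3 is needed. Second, Step 2 of `Splice` samples from a distribution on $2^M$ points. We expect some inefficiency to be unavoidable at this level of generality, since the white-box algorithm could spell out a cryptographic commitment to its sample. Efficient versions for specific algorithms are a natural next step.

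## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *JACM*, 1997.
- B. Bilodeau, L. Wang, and D. Roy. Adaptively exploiting d-separators with causal bandits. *NeurIPS*, 2022.
- G. Blanc. Subsampling suffices for adaptive data analysis. *STOC*, 2023.
- M. Brooks, G. Durham, K. Hong, and A. Tewari. Generator-mediated bandits: Thompson sampling for GenAI-powered adaptive interventions. arXiv:2505.16311, 2025.
- M. Darnstädt, H. U. Simon, and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.
- S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. Preprint, 2026.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- D. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*, 2024.
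- M. Haghifam, J. Negrea, A. Khisti, D. Roy, and G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. *NeurIPS*, 2020.
- D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.
- M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- Z. Liu, I. Attias, and D. Roy. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.
- Y. Lu, A. Meisami, A. Tewari, and W. Yan. Regret analysis of bandit problems with causal background knowledge. *UAI*, 2020.
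- A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*, 2016.
- J. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.
- J. Wan, S. Sinclair, D. Shah, and M. Wainwright. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557, 2024.

## A Further Theoretical Discussion

- Appendix A.1 proves the reduction.
- Appendix A.2 proves the upper regret bounds.
- Appendix A.3 proves the lower regret bounds and the characterization.

### A.1 Analysis of `Splice`

We need two lemmas. The first is the subadditivity of Hellinger distance (Jayram [2009]; Foster et al. [2024]), for which we include a short proof.

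**Lemma 1.** *Let $p$ and $q$ be laws of a finite sequence of discrete random variables, with conditional kernels $p_t$ and $q_t$ given the past. Then $\mathsf H^2(p,q)\le8\,\mathbb E_q\sum_t\mathsf H^2(p_t,q_t)$.*

*Proof.* Work under $q$. Let $h_t=\mathsf H^2(p_t,q_t)$, and let $u_t=\sqrt{p_t/q_t}$ at the realized value. Given the past, $\mathbb E u_t=1-h_t/2$ and $\mathbb E(u_t-1)^2\le h_t$. For $\varphi(r)=2r/(1+r)$ and $r,u\ge0$,

$$\varphi(ru)-\varphi(r)=\frac{2r(u-1)}{(1+r)^2}-\frac{2r^2(u-1)^2}{(1+r)^2(1+ru)}.$$

Taking $r=u_1\cdots u_{t-1}$, the conditional expected increment of $\varphi(u_1\cdots u_t)$ is at least $-\frac{r+2r^2}{(1+r)^2}h_t\ge-2h_t$. Since $\varphi(1)=1$ and $\varphi(r)\le(1+r)/2$, we get $\mathbb E\prod_tu_t\ge1-4\,\mathbb E\sum_th_t$. The left side equals $1-\mathsf H^2(p,q)/2$. ∎

The second lemma says that a short output reveals little about one input, even to an observer who holds all the pairs from which the other inputs were selected.

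**Lemma 2.** *Let $Z$ and the entries of $V=(V_{i,0},V_{i,1})_{i=1}^M$ be i.i.d. from a discrete law $\nu$, and let $\xi\in\{0,1\}^M$ be uniform and independent of them. Let $A$ take at most $e^B$ values. Suppose its conditional law given $(Z,V,\xi)$ is a symmetric function of $(Z,V_{1,\xi_1},\dots,V_{M,\xi_M})$. Then*

$$\mathbb E\,\mathsf H^2\big(\mathrm{Law}(Z\mid A,V),\nu\big)\le\frac{4B}{M+1}.$$

*Proof.* Represent $Z$ as $V_{0,\xi_0}$, using one more independent pair and fair bit. Let $V^+$ denote all $M+1$ pairs. Put $\lambda_z=\mathrm{Law}(A\mid V,Z=z)$ and $\bar\lambda=\sum_z\nu(z)\lambda_z$.

Given $V$, consider the squared Hellinger distance between the joint law of $(A,Z)$ and the product of its marginals. Computing it by conditioning on $A$, and again by conditioning on $Z$, gives the equality in

$$\mathbb E\,\mathsf H^2\big(\mathrm{Law}(Z\mid A,V),\nu\big)=\mathbb E\,\mathsf H^2(\lambda_Z,\bar\lambda)\le\mathbb E\,\mathsf H^2(\lambda_{V_{0,0}},\lambda_{V_{0,1}}).$$

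The inequality is convexity.

Let $\lambda'=(\lambda_{V_{0,0}}+\lambda_{V_{0,1}})/2$, which is $\mathrm{Law}(A\mid V^+)$. By the triangle inequality and $\mathsf H^2\le\mathrm{KL}$, the right side is at most

$$2\,\mathbb E\sum_{b\in\{0,1\}}\mathrm{KL}(\lambda_{V_{0,b}}\Vert\lambda')=4\,I(A;\xi_0\mid V^+).$$

By symmetry, $I(A;\xi_i\mid V^+)$ is the same for $i=0,\dots,M$. The bits are independent given $V^+$, so these $M+1$ terms sum to at most $I(A;\xi_0,\dots,\xi_M\mid V^+)\le B$. ∎

*Proof of Theorem 1.* By joint convexity of $\mathsf H^2$, we may fix the user's seed. The user is then deterministic. If the response in each round $s$ is read from $U_s$, then $(\mathcal D_t,X_t)$ is a function of $A_1,\dots,A_{t-1}$ and $U_1,\dots,U_{t-1}$. We compare three processes.

**The real run.** This is `Splice` under $P$. The spare $S_t$ is unused before Step 4 of round $t$, and $G_t$ is a fresh draw. Hence the new $U_t$ has conditional law $\mathbf P$ given the initial placeholders, the pairs, the earlier overwritten panels, and $A_{1:t}$. Moreover, $G_t=U_t(X_t,A_t)$.

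**The clairvoyant run.** Draw $U$, $V$, and a uniform $\xi$ once, and never change them. Run $\mu_{Q_\xi}$ with responses $G_t=U_t(X_t,A_t)$.

By Bayes' rule, the law of $\xi$ given $(U,V,A_{1:t-1})$ is the one in Step 2. Thus Steps 2 and 3 sample exactly from the clairvoyant law of $A_t$ given $(U,V,A_{1:t-1})$.

Let $q_t$ be the clairvoyant law of $U_t$ given $\big(A_{1:t},V,(U_s)_{s\ne t}\big)$. Fix $(U_s)_{s\ne t}$. The prompts $A_{1:t}$ are chosen before $U_t$ is read, so they depend on $U_t,V_{1,\xi_1},\dots,V_{M,\xi_M}$ only through $Q_\xi$, which is symmetric in these panels. Lemma 2 with $B=t\log K$ gives

$$\mathbb E\,\mathsf H^2(q_t,\mathbf P)\le\frac{4t\log K}{M+1}.\tag{3}$$

**The bridge run.** Proceed as in the real run, but draw the new $U_t$ from $q_t$, evaluated at the current panels and prompts. As before, set $G_t=U_t(X_t,A_t)$.

We claim that after each step, the current $(U,V)$ and the prompts chosen so far have the same joint law as in the clairvoyant run. This holds initially. Choosing $A_t$ preserves it, because the two runs use the same conditional law. Overwriting $U_t$ also preserves it, because this resamples one coordinate from its conditional law given all the others. Hence the bridge and clairvoyant transcripts have the same law, and (3) holds in the bridge run.

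Now view the real and bridge runs as laws of the sequence

$$(U^{\mathrm{initial}},V),\ A_1,\ U_1^{\mathrm{new}},\ \dots,\ A_T,\ U_T^{\mathrm{new}}.$$

Their kernels differ only at $U_t^{\mathrm{new}}$, where they are $\mathbf P$ and $q_t$. By Lemma 1, (3), data processing, and $M\ge m/2$, the real and clairvoyant transcripts satisfy

$$\mathsf H^2\le8\sum_{t=1}^T\frac{4t\log K}{M+1}\le\frac{64\,T^2\log K}{m}.$$

Finally, in the clairvoyant run $Q_\xi$ is the empirical generator of $m$ i.i.d. panels. By exchangeability, that run reads $T$ of these panels uniformly without replacement, whereas the empirical run reads them with replacement. The two can be coupled to agree except with probability $T^2/(2m)$, so their Hellinger distance is at most $T/\sqrt m$. The triangle inequality and $8\sqrt{\log K}+1\le10\sqrt{\log K}$ finish the proof. ∎

### A.2 Upper Regret Bounds

*Proof of Corollary 1.* Total reward lies in $[0,T]$, so by Theorem 1 its expectations in the real and empirical runs differ by at most $10T^2\sqrt{\log K/m}$. Jensen's inequality gives $v(P,f)\le\mathbb E\,v(\widehat P,f)$. ∎

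We next compare $\widehat P$ with $P$ for a fixed policy. Write $\mathbb E_{\mu,Q,f}$ for expectation under policy $\mu$, generator $Q$, and reward function $f$.

**Lemma 3.** *Let $m\ge T$ and $d=d(\beta,m)$. Fix a policy $\mu$ and a finite set $\Psi$ of functions $\psi:\{0,1\}^T\to[0,1]$. Then*

$$\mathbb E\sup_{f}|v(\widehat P,f)-v(P,f)|\le2\beta+2\sqrt{\frac{2(d+\log 2K)}{m}},$$

$$\mathbb E\sup_{f,\psi}\big|\mathbb E_{\mu,\widehat P,f}\,\psi(Y_{1:T})-\mathbb E_{\mu,P,f}\,\psi(Y_{1:T})\big|\le\frac{T^2}{2m}+2T\beta+4\sqrt{\frac{T(d+\log 2|\Psi|)}{m}}.$$

*Proof.* We use a standard consequence of symmetrization. Suppose a class of $[0,1]$-valued functions has a sup-norm $b$-cover of size $N$ on every sample of $J$ points. Then the expected uniform deviation of its sample means is at most $2b+2\sqrt{2\log(2N)/J}$.

For the first bound, fix $x$ and apply this to the functions $W\mapsto f(x,W(x,a))$ of a panel $W$, indexed by $(f,a)$. Then average over $x$.

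For the second, let $\phi_{f,\psi}(W_1,\dots,W_T)$ be the expectation of $\psi(Y_{1:T})$ when the response in round $t$ is read from $W_t$. If $f$ and $f'$ differ by at most $\beta$ on all entries of these panels, coupling the Bernoulli rewards gives $|\phi_{f,\psi}-\phi_{f',\psi}|\le T\beta$.

The expectation under $\widehat P$ is the average of $\phi_{f,\psi}$ over all $T$-tuples of the $m$ panels. This is within $T^2/(2m)$ of the average over tuples with distinct indices. Following Hoeffding [1963], the latter is the average, over permutations of the panels, of sample means of $J=\lfloor m/T\rfloor\ge m/(2T)$ disjoint tuples. For each permutation these tuples are i.i.d., and $\phi_{f,\psi}$ has mean $\mathbb E_{\mu,P,f}\,\psi(Y_{1:T})$ on each. Apply Jensen's inequality and the standard bound with $b=T\beta$ and $N=e^d|\Psi|$. ∎

*Proof of Theorem 2.* We may assume $m\ge T^2$, since the claim is otherwise trivial. A finitely supported generator has a minimax policy by compactness. By Corollary 1, it suffices to bound $\mathbb E\,R^*(\widehat P,\mathcal F)$.

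For any fixed $\mu$, we have $R^*(\widehat P,\mathcal F)\le\sup_fR(\mu;\widehat P,f)$. Lemma 3, with $\psi$ the average reward, gives

$$\mathbb E\sup_fR(\mu;\widehat P,f)\le\sup_fR(\mu;P,f)+\mathcal O\left(T\sqrt{\frac{T(T\log K+d(\beta,m))}{m}}+\beta T^2\right).$$

Take the infimum over $\mu$. ∎

*Proof of Theorem 3.* We build an agent that succeeds with constant probability and then run several copies of it. For $u\in[0,1]$, define the *shortfall*

$$\Delta(u)=\max_{0\le t\le T}\Big(tu-\sum_{s\le t}Y_s\Big).$$

Let $\rho(Q)$ be the least integer $r$ such that, under $Q$, some policy has $\Pr[\Delta(v(Q,f))>r]\le1/10$ for every $f\in\mathcal F$. Let $\mu_Q$ be such a policy. Put $r_0=R^*(P,\mathcal F)+2\sqrt T$.

**Step 1: $\rho(\widehat P)$ is usually small.** Fix a policy $\mu$ with worst-case regret at most $R^*(P,\mathcal F)+\sqrt T$ under $P$. The process $t\,v(P,f)-\sum_{s\le t}Y_s$ is a sum of two terms. One is nondecreasing, and its final expectation is the regret. The other is a martingale whose increments have variance at most $1/4$. Doob's inequality gives $\mathbb E\,\Delta(v(P,f))\le r_0$, so this shortfall exceeds $40r_0$ with probability at most $1/40$.

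Apply Lemma 3 to the indicators of $\{\Delta(j/T)>40r_0\}$ for $j=0,\dots,T$. Take $c_1$ large and $c_2$ small. By Markov's inequality, there is an event $E$ of probability at least $9/10$ on which the two suprema in the lemma are at most $1/\sqrt T$ and $1/20$, respectively. Rounding $v(P,f)$ down to a multiple of $1/T$ shows that, on $E$,

$$\rho(\widehat P)\le40r_0+\sqrt T+2\le42r_0.$$

**Step 2: choosing a threshold.** Let $L$ be an odd integer of order $\log T$, with a sufficiently large constant. Let $\hat r$ be the median of $\rho$ over $L$ independent copies of $\widehat P$. Let $r_1$ be the least integer with $\Pr[\rho(\widehat P)\le r_1]\ge1/3$. By Hoeffding's inequality, $r_1\le\hat r\le42r_0$ except with probability $\mathcal O(1/T)$. Condition on such a value, and put $r=\hat r+\sqrt T$.

Fix $f$ and write $v=v(P,f)$. In a fresh empirical run of $Q\mapsto\mu_Q$, the events $E$ and $\{\rho(\widehat P)\le\hat r\}$ both hold with probability at least $1/3-1/10$. Hence $\Delta(v)\le r$ with probability at least $\frac9{10}(\frac13-\frac1{10})>\frac15$. For $c_1$ large, Theorem 1 shows that `Splice` has $\Delta(v)\le r$ with probability at least $1/10$.

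**Step 3: combining copies.** Run $L$ copies of `Splice`, with independent panels, in round-robin order. Each copy sees only its own rounds. Let $b=\sqrt{T\log T}$. After each pass through the active copies, discard those whose total reward trails the leader by more than $r+b$.

The copies may be viewed as prefixes of independent $T$-round runs. Except with probability $\mathcal O(1/T)$, two things hold:

- Some run has $\Delta(v)\le r$, by Step 2.
- Every run has total reward at most $tv+b$ after each number $t$ of its rounds, by the maximal Azuma–Hoeffding inequality.

A copy with $\Delta(v)\le r$ is then never discarded. Every copy that survives pass $t$ therefore has total reward at least $tv-2r-b$. Each copy plays at most one round beyond the last pass it survives, so

$$Tv-\sum_{t=1}^TY_t\le L(2r+b+1).$$

The failure events add $\mathcal O(1)$ to the expected regret. The total budget is $3mL$. ∎

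### A.3 Lower Regret Bounds

*Proof of Theorem 4.* The construction hides a small bias in the generator that cancels part of a useful signal. An agent that knows the generator can remove the bias.

**Construction.** Let $k=\lceil\log_2 2T\rceil$. There are $2^k$ *candidate* prompts $z\in\{\pm1\}^k$, each returning its own name. There are also $k$ *probe* prompts $j$, returning $(j,g)$ with $g\in\{0,1\}^d$. For nonzero $s\in\{0,1\}^d$, let $\chi_s(g)=(-1)^{\langle s,g\rangle}$. Take $\eta\ge0$ and $\delta>0$ with

$$\eta+\delta\le1/4,\qquad\delta^2\le d/(32nk).$$

For $b\in\{\pm1\}^k$, define

$$f_{b,s}(z)=\mathbb 1\{z=b\},\qquad f_{b,s}(j,g)=\frac{1+(\eta+\delta)b_j}{2}+\frac{\chi_s(g)}4,$$

$$P^{b,s}_j(g)=2^{-d}\big(1-2\delta b_j\chi_s(g)\big).$$

The class $\mathcal F=\{f_{b,s}\}$ has size at most $2^{k+d}\le e^d$. The best prompt always has mean reward $1$.

Let $\mathsf V(u)$ be the minimax regret, over $b$, of the ordinary Bernoulli bandit in which candidate $z$ has reward $\mathbb 1\{z=b\}$ and probe $j$ has mean $(1+ub_j)/2$. For $0<u\le1/4$,

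$$\mathsf V(0)\ge T/4,\qquad \mathsf V(u)\le k\big\lceil2u^{-2}\log(kT)\big\rceil+1.\tag{4}$$

For the first bound, the probes are uninformative, so a uniform $b$ is found with probability at most $T/2^k\le1/2$. Every other prompt loses at least $1/2$ per round. For the second, estimate each bit by majority vote and commit.

**Known generator.** Given $P^{b,s}$, run a minimax algorithm for the ordinary bandit with $u=\eta+\delta$. When it requests probe $j$, repeat that prompt until a response is accepted. Accept $(j,g)$ with probability $(1-2\delta)/(1-2\delta b_j\chi_s(g))$, and pass on only the accepted reward.

Accepted values of $g$ are uniform. Under any $f_{b',s'}$, their rewards therefore have mean $(1+(\eta+\delta)b'_j)/2$, as the ordinary bandit requires. Each request causes at most $4\delta$ rejected rounds in expectation, and already costs at least $3/8$ in the ordinary bandit. Hence

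$$R^*(P^{b,s},\mathcal F)\le(1+11\delta)\,\mathsf V(\eta+\delta).\tag{5}$$

**Black-box agent.** Fix $b$, draw $s$ uniformly, and use the instance $(P^{b,s},f_{b,s})$. For each probe, generate in advance its $n$ simulator draws and $T$ response–reward pairs. The rewards have mean $(1+\eta b_j)/2$. Compare these data with a null law in which all $g$ are uniform and the rewards are independent of them, with this same mean.

Given $s$, the likelihood ratio of a simulator draw is $1-2\delta b_j\chi_s(g)$, which has second moment $1+4\delta^2$. The ratio of a pair $(g,y)$ is twice the conditional probability of the sign $\chi_s(g)$ given $y$. It is at most $2$ and has null mean $1$ given $y$, so its second moment is at most $2$.

For $s\ne s'$, the signs $\chi_s(g)$ and $\chi_{s'}(g)$ are independent under the null, so all cross moments equal $1$. The $\chi^2$-divergence of the mixture over $s$ from the null is thus at most

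$$\frac{(1+4\delta^2)^{nk}\,2^{Tk}}{2^d-1}\le\frac{e^{d/8}\,2^{d/4}}{2^d-1}\le2^{-d/2},$$

and the total variation distance is at most $1/T$.

Under the null, the agent is a randomized algorithm for the ordinary bandit with $u=\eta$. So for some $(b,s)$,

$$R(\text{agent};P^{b,s},f_{b,s})\ge\mathsf V(\eta)-1.\tag{6}$$

**Choice of parameters.** For (b), take $\eta=0$ and $\delta=\min\{1/4,\sqrt{d/(32nk)}\}$, and combine (4)–(6).

For (a), (4) provides $u_0=\Theta(\log T/\sqrt T)$ such that $\mathsf V(u)\le T/8$ on $[u_0,1/4]$. For large $T$ we have $u_0\le1/400$. Put

$$\delta=\min\big\{u_0,\sqrt{d/(32nk)}\big\},\qquad J=\lceil u_0/\delta\rceil\le2u_0/\delta.$$

Since $\mathsf V(0)-\mathsf V(J\delta)\ge T/8$, some $\eta\in\{0,\delta,\dots,(J-1)\delta\}$ has $\mathsf V(\eta)-\mathsf V(\eta+\delta)\ge T\delta/(16u_0)$. By (5) and (6), the excess regret is at least

$$\frac{T\delta}{16u_0}-11\delta T-1\ge\frac{T\delta}{32u_0}-1,$$

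which is the claimed bound. ∎

*Proof of Theorem 5.* Label $2D$ shattered responses as $(i,\pm)$ for $i\le D$, with levels $r(i,\pm)\in[0,1]$. For $s\in\{\pm\}^D$, let $\nu_s$ be uniform on $\{(i,s_i):i\le D\}$. Choose $f_s\in\mathcal F$ at least $\alpha$ above the level on this set and at least $\alpha$ below it on the other $D$ points.

Draw $s^1,\dots,s^K$ and a prompt $a^*$ independently and uniformly. Set $P_a=\nu_{s^a}$ and $f=f_s$, where $s=s^{a^*}$. Since $\sum_g\max_aP_a(g)\le2$, (2) gives $R^*(P,\mathcal F)\le4\sqrt{T\log4T}$.

**Gaps.** Let $\bar f$ be the average of $f$ over all $2D$ points. The mean reward of $a^*$ is at least

$$\bar f+\alpha+\frac1{2D}\sum_i\big(r(i,s_i)-r(i,-s_i)\big).$$

The summands are independent and centered. Given $s$, the mean reward of any other prompt is an average of $D$ independent $[0,1]$-valued variables, and its expectation is $\bar f$. By Hoeffding's inequality, every other prompt has gap at least $\alpha/2$, except with probability $Ke^{-D\alpha^2/8}\le1/4$.

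**Finding $a^*$.** Generate the response in round $t$ as $(i_t,s^{A_t}_{i_t})$, with $i_t$ i.i.d. uniform. Let $O$ consist of these indices together with a potential Bernoulli reward for each of $(i_t,+)$ and $(i_t,-)$. Then $I(s;O)\le2T$.

Fix $a^*=a$. Its simulator draws reveal $s$ on a random set $\mathcal I$ that is independent of $(s,O)$ and contains each coordinate with probability at most $n/D$. Since the coordinates of $s$ are independent,

$$I(s_{\mathcal I};O\mid\mathcal I)\le\sum_i\Pr[i\in\mathcal I]\,I(s_i;O\mid s_{<i})\le\frac{2Tn}{D}.$$

Whether $a$ is ever played is determined by the simulator draws, $O$, $(s^{a'})_{a'\ne a}$, and the agent's randomness. Compare with the null experiment in which $s$ is independent of all of $s^1,\dots,s^K$. The KL divergence between the two laws of these variables is the mutual information just bounded. By Pinsker's inequality, the probability that $a$ is played changes by at most $\sqrt{Tn/D}\le1/4$.

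In the null experiment, these probabilities average to at most $T/K=1/4$ over $a$. So $a^*$ is played with probability at most $1/2$. With probability at least $1/4$, it is never played and all gaps are at least $\alpha/2$. The average regret is therefore at least $\alpha T/8$. ∎

*Proof of Corollary 2.* If all fat-shattering dimensions are finite, apply Theorem 2 with $\beta=c\gamma/T^2$. By (1), $d(\beta,m)/m\to0$ as $m\to\infty$, so a finite budget suffices.

Conversely, suppose $\mathrm{fat}_\alpha(\mathcal F)=\infty$. Choose $T$ with $\alpha T/8>4\sqrt{T\log4T}+1$. Theorem 5 then rules out every finite budget for $K=4T$ and $\gamma=1$. ∎
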